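# Critical nuisance rates for one-step TMLE of weighted average treatment effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Lopatto and Malenica proved that the one-step targeted maximum likelihood estimator (TMLE) of a weighted average treatment effect is efficient when the initial estimators converge faster than $n^{-1/4}$ and, among other conditions, the outcome regressions stay away from $0$ and $1$. We determine the cost of removing this outcome bound. Assume that the true and estimated propensity scores stay away from $0$ and $1$, that the efficiency bound is positive, and that outcome predictions approach $0$ and $1$ at most polynomially fast. For a bounded, positive, real-analytic weight, the critical $L^2$ rate for efficiency at every such law is $n^{-1/4}$ if the weight has no critical point, $n^{-1/3}$ if it is constant, and $n^{-1/2}$ otherwise. The three cases contain the effect on the treated, the average treatment effect, and the overlap estimand, respectively. The fixed laws that violate the $n^{-1/4}$ rule have deterministic outcomes, and for constant and overlap weights we compute the exact exponent at each of them. We also find the sharp worst-case remainder when the score variance is small but dominates the initial error. It is attained with rare, noisy outcomes.

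## 1. Introduction

Targeted maximum likelihood estimation [10] adjusts an initial estimate of the data distribution until the efficient influence function (EIF) has empirical mean zero, and then reports the plug-in value. In its one-step form [9], the adjustment follows a differential equation whose solution is called the universal least favorable path. The resulting estimator is commonly expected to be efficient once the nuisance functions are estimated faster than $n^{-1/4}$.

Weighted average treatment effects (WATEs) are a natural test of this expectation. They weight each unit by a function $\lambda$ of its propensity score, and include the average treatment effect (ATE), the effects on the treated and on the controls (ATT, ATC), and the overlap estimand (ATO) of [5]. Estimating-equation methods for this class are studied in [11]. Liu, Lopatto and Malenica [6, Theorem 3.10] derive the $n^{-1/4}$ rule for the one-step TMLE directly from its dynamics. Their argument is local, and it requires the true and estimated outcome regressions to be bounded away from $0$ and $1$.

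Earlier work does not show whether this bound is needed. Targeting is known to preserve rates, measured through the loss, for the highly adaptive lasso [8, Appendix C], but near the boundary an $L^2$ rate does not give the same rate for the likelihood loss. Balzer et al. [2] modify TMLE for rare outcomes. Closest to our results, Qiu [7] found in rare-outcome simulations that some TMLEs make very large updates and perform worse than estimating-equation methods, and asked for a theoretical account. The structure-agnostic lower bounds of [1, 4] apply to all estimators, so they do not detect a loss caused by targeting itself.

Our main result is that, for analytic weights, the exponent $1/4$ survives the removal of the outcome bound exactly when $\lambda'$ has no zero. It becomes $1/3$ for the ATE. For overlap, entropy and smooth trimming weights, no rate $n^{-\alpha}$ with $\alpha<1/2$ suffices at every law. The cause is an instability of the path near laws with deterministic outcomes. Some nuisance errors decay exponentially along the path while others grow exponentially. The score may vanish only after a time of order $\log n$, when the growing errors have gained a power of $n$. These are worst-case results over initial estimators, and they concern the TMLE: an additive EIF correction of the same initial estimators is efficient for every $\alpha>1/4$.

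Section 2 defines the estimator. Section 3 states a sharp remainder bound when the score is nondegenerate (Theorem 3.3), an exponent formula when it is degenerate (Theorem 3.4), and the classification of weights (Theorem 3.5). It ends with an example and a remedy by truncation. The proofs are in the appendices.

## 2. Notation and Preliminaries

### 2.1. Statistical Model

Let $O=(X,A,Y)\in[0,1]^d\times\{0,1\}^2$ have law $P^*$, under which $X$ has a Lebesgue density. Write
$$\pi(x)=P(A=1\mid X=x),\qquad q_a(x)=P(Y=1\mid A=a,X=x),$$
and set $\tau=q_1-q_0$ and $U=(q_1,q_0,\pi)$. Stars denote true values, and $\|\cdot\|_{2,*}$ is the $L^2(P_X^*)$ norm. To treat the two arms symmetrically, put
$$Z=\mathbf 1\{Y=A\},\qquad p_1=q_1,\qquad p_0=1-q_0 .$$
Then $p_a=P(Z=1\mid A=a,X)$ and $\tau=p_1+p_0-1$.

### 2.2. Weighted Effects and Their Influence Functions

A *weight* is a bounded $C^3$ function $\lambda:(0,1)\to(0,\infty)$. For a covariate law $Q$, define
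$$\Omega(Q,U)=Q[\lambda(\pi)],\qquad \psi(Q,U)=Q[\lambda(\pi)\tau]/\Omega(Q,U).$$
The estimand is $\psi^*=\psi(P_X^*,U^*)$. We use the functions
$$H_1=\frac{\lambda}{\pi},\quad H_0=\frac{\lambda}{1-\pi},\quad \chi_1=H_1-\lambda',\quad \chi_0=-H_0-\lambda',\quad k=-\pi(1-\pi)\lambda''$$
of $\pi$, and the score
$$s(O;U,\psi)=H_A(\pi)(Z-p_A)+\lambda'(\pi)(\tau-\psi)(A-\pi).$$
With $s^*=s(\cdot\,;U^*,\psi^*)$, the EIF is [6, Proposition 2.4]
$$D^*=\{s^*+\lambda(\pi^*)(\tau^*-\psi^*)\}/\Omega^*.$$
Let $\sigma^2=\operatorname{Var}D^*$ and $v=\operatorname{Var}s^*$. Then $v=P_X^*[\nu(U^*,\psi^*)]$, where
$$\nu(U,\psi)=\lambda(\pi)\sum_a H_a(\pi)p_a(1-p_a)+\pi(1-\pi)\lambda'(\pi)^2(\tau-\psi)^2. \tag{2.1}$$

### 2.3. The One-Step TMLE

Let $O_1,\dots,O_n$ be i.i.d. from $P^*$, with empirical law $\mathbb P_n$ and empirical covariate law $Q_n$. Let $U_0$ be an initial estimator independent of this sample. The universal least favorable path solves
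$$\frac{d}{dt}\operatorname{logit}p_{a,t}=H_a(\pi_t),\qquad \frac{d}{dt}\operatorname{logit}\pi_t=y_t:=\lambda'(\pi_t)(\tau_t-\psi_t), \tag{2.2}$$
where $\psi_t=\psi(Q_n,U_t)$. This is the system of [6, Lemma 2.7], after a time change that removes the positive factor $\Omega_t=\Omega(Q_n,U_t)$. At the sample points it is a finite-dimensional equation with a $C^1$ vector field, so it has a unique maximal solution.

Let $L(t)$ be the average log-likelihood of $(A,Y)$ given $X$ under $U_t$, and put $s_t=s(\cdot\,;U_t,\psi_t)$. Differentiation gives
$$\dot L(t)=S(t):=\mathbb P_n[s_t],\qquad \dot\psi_t=V_t/\Omega_t>0,\qquad V_t:=Q_n[\nu(U_t,\psi_t)]. \tag{2.3}$$
Starting at $0$, move in the direction of increasing likelihood until the first zero $\hat t$ of $S$, and set $\hat\psi=\psi_{\hat t}$. If there is no such zero, $\hat t$ is the end of the maximal interval and $\hat\psi$ is the limit of $\psi_t$. Under the hypotheses of [6], this is their foldwise estimator with probability tending to one. For the ATE, $L$ is strictly concave and $\hat\psi$ is the usual one-parameter logistic TMLE.

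Define the remainder
$$\rho_n=\hat\psi-\psi^*-\mathbb P_n[D^*].$$
We call $\hat\psi$ *efficient* if $\rho_n=o_p(n^{-1/2})$.

## 3. Main Results

### 3.1. Assumptions

The following assumption is in force throughout.

**Assumption 3.1.** For some $\eta>0$ independent of $n$, we have $\pi^*\in[2\eta,1-2\eta]$ and $\pi_0\in[\eta,1-\eta]$. The initial regressions $q_{a,0}$ take values in $(0,1)$.

**Definition 3.2.** A law is *admissible* if it satisfies the bound on $\pi^*$ for some $\eta$ and has $\sigma^2>0$. A sequence of initial estimators *has rate* $\alpha$ if $\|U_0-U^*\|_{2,*}=O_p(n^{-\alpha})$ and $q_{a,0}\in[n^{-B},1-n^{-B}]$ for some constant $B$. The *critical exponent* $\alpha(\lambda,P^*)$ is the infimum of those $\alpha\in(0,1/2)$ for which $\hat\psi$ is efficient for every such sequence. If there is none, it is $1/2$.

### 3.2. Degenerate Laws

An admissible law is *degenerate* if $v=0$. By (2.1), this means that almost surely
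$$p_a^*\in\{0,1\},\qquad \lambda'(\pi^*)(\tau^*-\psi^*)=0. \tag{3.1}$$
Since $\sigma^2>0$, the function $\tau^*\in\{-1,0,1\}$ is then nonconstant and $|\psi^*|<1$. In particular, there are no degenerate laws when $\lambda'$ has no zero.

Let $\mathcal N=\{x:\lambda'(\pi^*(x))\ne0\}$. If $\mathcal N$ has positive probability, then $\tau^*=\psi^*=0$ on it, so exactly one arm $a(x)$ has $p^*_{a(x)}(x)=0$. Define
$$\Gamma(x)=\begin{cases}k(\pi^*(x))\,(\psi^*-\tau^*(x)),&x\notin\mathcal N,\\ H_{a(x)}(\pi^*(x)),&x\in\mathcal N,\end{cases}$$
and
$$b=\operatorname*{ess\,inf}_{\{Z=1\}}H_A(\pi^*),\qquad g=\operatorname{ess\,sup}\Gamma,\qquad h=\max\Big\{g,\ \operatorname*{ess\,sup}_{\{Z=0\}}H_A(\pi^*)\Big\}. \tag{3.2}$$
Along the forward path, $b$ is the slowest decay rate of an outcome error, $g$ is the fastest growth rate of a propensity error, and $h$ is the fastest growth rate of any error. Set
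$$G_+=\max\Big\{\frac{2g}{2g+b},\ \frac{g+h}{2h+b}\Big\}. \tag{3.3}$$
Let $G_-$ be the same quantity for the law of $(X,A,1-Y)$, and let $G=\max\{G_+,G_-\}$.

We call a weight *regular* if it is constant, or if both of the following hold:

1. $H_0,H_1,\lambda'$ and $k$ are bounded on $(0,1)$.
2. $\lambda'$ has exactly one zero $\pi_c$, and $k(\pi_c)\ge\lambda(\pi_c)$.

The beta weights $\pi^{\mu_1}(1-\pi)^{\mu_0}$ with $\mu_0,\mu_1\ge1$ are regular, with $k(\pi_c)=(\mu_0+\mu_1)\lambda(\pi_c)$. The ATO has $\mu_0=\mu_1=1$.

### 3.3. Results

In the first theorem, the law may depend on $n$, and so may the deterministic quantities $\varepsilon$, $v$ and $\kappa$.

**Theorem 3.3.** *Let $\lambda$ be any weight. Put $j=1/2$ if $\lambda$ is constant and $j=1$ otherwise.*

*(a) If $\|U_0-U^*\|_{2,*}=O_p(\varepsilon)$ and $n^{-1/2}\le\varepsilon=o(v)$, then $\rho_n=O_p(\varepsilon^2/v^{j})$.*

*(b) There are $c,\kappa_0>0$ with the following property. Suppose that $\kappa\le\kappa_0$, $\varepsilon=o(\kappa)$ and $\sqrt n\,\varepsilon\to\infty$. Then there are laws, depending only on $\lambda$ and $\kappa$, with $v\asymp\sigma^2\asymp P^*(Y=1)\asymp\kappa$, and deterministic initial estimators with $\|U_0-U^*\|_{2,*}=O(\varepsilon)$, such that $q_a^*,q_{a,0}\in[\kappa/2,1-\kappa/2]$ and*
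$$\mathbb P\big(|\rho_n|\ge c\,\varepsilon^2/\kappa^{j}\big)\to1 .$$

At a fixed law with $v>0$, part (a) gives efficiency from $o_p(n^{-1/4})$ rates, without the outcome bounds or the sup-norm closeness assumed in [6].

For comparison, the additively corrected estimator $\tilde\psi=\psi_0+S(0)/\Omega_0$ has remainder $O_p(\varepsilon^2)$ for every value of $v$ (Appendix A). Take $\kappa=n^{-1/5}$ and $\varepsilon=n^{-1/3}$ in part (b). The standard error has order $n^{-3/5}$, so the remainder of $\tilde\psi$ is negligible. The remainder of the TMLE dominates the standard error for every weight.

**Theorem 3.4.** *Let $\lambda$ be regular and let $P^*$ be degenerate. Then*
$$\alpha(\lambda,P^*)\le\frac1{4-2G}.$$
*Equality holds if $\chi_0(\pi^*)\chi_1(\pi^*)\ne0$ almost surely on $\mathcal N$. In particular, it holds at every degenerate law for the ATE and the ATO.*

**Theorem 3.5.** *Let the weight $\lambda$ be real analytic on $(0,1)$. Then*
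$$\sup_{P^*\text{ admissible}}\alpha(\lambda,P^*)=\begin{cases}1/4,&\text{if }\lambda'\text{ has no zero},\\ 1/3,&\text{if }\lambda\text{ is constant},\\ 1/2,&\text{otherwise.}\end{cases}$$
*For every $\alpha>0$ below this value, there are a fixed admissible law and deterministic initial estimators of rate $\alpha$ for which $\sqrt n\,|\hat\psi-\psi^*|\to\infty$ in probability.*

This covers every estimand marked as supported in [6, Table 1].

| Estimand | Critical rate |
|---|---|
| ATT, ATC, strictly monotone beta weights | $n^{-1/4}$ |
| ATE | $n^{-1/3}$ |
| ATO, entropy, smooth trimming, non-monotone beta weights | $n^{-1/2}$ |

*Remark 3.6.* The results also hold for the two-fold cross-fitted estimator of [6]. Upper bounds pass to the average of the folds. Lower bounds do too, because our initial estimators and the signs of their biases are deterministic. By Lusin's theorem, these initial estimators can be made continuous by changing them on sets of probability $n^{-2}$. In the examples of Theorem 3.5 the estimated EIF stays bounded, so the coverage of the Wald interval tends to zero.

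### 3.4. An Example and a Remedy

Consider a trial with $\pi^*\equiv1/2$, in which $Y=A$ on a covariate set of probability $1/2$ and $Y=1-A$ elsewhere. For the ATE, $b=h=2$ and $g=0$, so the critical exponent is $3/10$. For $\lambda=\{\pi(1-\pi)\}^\mu$ with $\mu\ge1$, we have $g=h=\mu b$, so the critical exponent is
$$\frac{2\mu+1}{4\mu+4}.$$
This is $3/8$ for the ATO and tends to $1/2$ as $\mu\to\infty$. At this law, all these estimands have the same value $0$ and the same EIF $\tau^*(X)$.

Outcome predictions are routinely truncated in TMLE [3]. At a suitable level, truncation restores the exponent $1/4$.

**Proposition 3.7.** *Let $\lambda$ be regular and let $P^*$ be a fixed admissible law. Suppose that $n^{-1/2}\le\kappa_n=o(n^{-1/4})$, $\|U_0-U^*\|_{2,*}=O_p(\kappa_n)$, and $q_{a,0}\in[\kappa_n,1-\kappa_n]$. Then $\hat\psi$ is efficient.*

Any initial estimator of rate $\alpha>1/4$ satisfies these conditions after truncation at $\kappa_n=n^{-1/4}/\log n$.

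## Appendix A. Estimates Along the Path

Constants $c,C>0$ do not depend on $n$, and "whp" means with probability tending to one. Pointwise statements refer to the sample points, and $\|\cdot\|$ is the $L^2(Q_n)$ norm. The path is measurable with respect to $\mathcal G=\sigma(U_0,X_1,\dots,X_n)$. We often suppress the index $t$. Define
$$u=\pi-\pi^*,\quad \Delta_a=p_a-p_a^*,\quad w^\pm=\sum_a(\Delta_a)_\pm,\quad w=w^++w^-,\quad r=|u|+w .$$
Also define
$$\bar\Omega=\Omega(Q_n,U^*),\qquad\bar\psi=\psi(Q_n,U^*),\qquad \hat\varepsilon=\|r_0\|+|\bar\psi-\psi^*|,$$
$$\bar S=\mathbb E[S\mid\mathcal G],\qquad W=S-\bar S,\qquad W^*=\mathbb P_n[s^*].$$
We have $\bar\Omega\ge c$ and $|\psi_0-\psi^*|\le C\hat\varepsilon$. If $\|U_0-U^*\|_{2,*}=O_p(\varepsilon)$ with $\varepsilon\ge n^{-1/2}$, then $\hat\varepsilon=O_p(\varepsilon)$ by the conditional Markov inequality.

The first lemma rearranges the remainder computation in [6, Appendix D].

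**Lemma A.1.** *With $\lambda,\lambda',H_a,\chi_a$ evaluated at $\pi_t$ unless otherwise shown,*
$$\bar S(t)=Q_n\big[-\lambda(\Delta_1+\Delta_0)+u(H_1\Delta_1-H_0\Delta_0)-yu\big]=\bar\Omega(\bar\psi-\psi_t)+R_t, \tag{A.1}$$
*where*
$$R_t=Q_n\big[\{\lambda-\lambda(\pi^*)-\lambda'u\}(\tau^*-\psi_t)+u(\chi_1\Delta_1+\chi_0\Delta_0)\big]. \tag{A.2}$$
*If $S(\hat t)=0$, then $\bar\Omega(\hat\psi-\bar\psi)=R_{\hat t}+W(\hat t)$ and*
$$\rho_n=\{R_{\hat t}+W(\hat t)-W^*\}/\bar\Omega+O_p(1/n). \tag{A.3}$$
*At a degenerate law, $W^*=0$ and $\rho_n=\hat\psi-\bar\psi+O_p(1/n)$.*

*Proof.* The first equality follows from $\pi^*H_1=\lambda-uH_1$ and $(1-\pi^*)H_0=\lambda+uH_0$. Since $Q_n[\lambda\cdot(\tau-\psi_t)]=0$ and $\Delta_1+\Delta_0=\tau-\tau^*$, the first term in (A.1) equals
$$Q_n[\lambda\cdot(\tau^*-\psi_t)]=\bar\Omega(\bar\psi-\psi_t)+Q_n[\{\lambda-\lambda(\pi^*)\}(\tau^*-\psi_t)].$$
Substituting $y=\lambda'\cdot(\tau^*-\psi_t+\Delta_1+\Delta_0)$ gives (A.2). The remaining claims follow from $\bar\Omega(\bar\psi-\psi^*)+W^*=\Omega^*\mathbb P_n[D^*]$ and $\bar\Omega-\Omega^*=O_p(n^{-1/2})$. ∎

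Call the path *tame* on an interval if $H_0,H_1,\lambda',k$ are bounded by a constant at all the values $\pi_t(X_i)$. This holds while $\pi_t$ stays in a fixed compact subset of $(0,1)$. For a regular weight, all speeds in (2.2) are bounded, and the path exists and is tame on all of $\mathbb R$. Put
$$J_t^2=Q_n\Big[\sum_ap_a(1-p_a)+y^2\Big].$$

**Lemma A.2.** *Where the path is tame, $|R_t|\le C\|u\|(\|u\|+\|w\|)$. If $T$ is $\mathcal G$-measurable and the path is tame with $\Omega_t\ge c$ on $[0,T]$, then*
$$\mathbb E\Big[\sup_{0\le t\le T}|W(t)-W^*|\ \Big|\ \mathcal G\Big]\le \frac{C}{\sqrt n}\Big(\hat\varepsilon+\int_0^TJ_t\,dt\Big).$$
*The same holds in negative time.*

*Proof.* The expression in braces in (A.2) is $O(u^2)$, by Taylor's theorem if $|u|\le\eta$ and by boundedness otherwise. This proves the first claim.

Tameness bounds the partial derivatives of $s$ in $(p_1,p_0,\operatorname{logit}\pi,\psi)$, because $\pi(1-\pi)|H_a'|\le|\chi_a|$. Hence $|\dot s_t|\le C(\dot p_1+\dot p_0+|y|+\dot\psi_t)$. Since $\dot\psi_t\le CJ_t^2$, this bound has norm at most $CJ_t$. Similarly, $|s_0-s^*|\le C(r_0+\hat\varepsilon)$. Now use
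$$\sup_{[0,T]}|W-W^*|\le|W(0)-W^*|+\int_0^T|\dot W(t)|\,dt .$$
Given $\mathcal G$, both $W(0)-W^*$ and $\dot W(t)$ are averages of independent centered variables. Bounding their absolute means by their standard deviations completes the proof. ∎

At $t=0$, these lemmas give
$$\tilde\psi-\bar\psi=(\psi_0-\bar\psi)\Big(1-\frac{\bar\Omega}{\Omega_0}\Big)+\frac{R_0+W(0)}{\Omega_0}=\frac{W^*}{\bar\Omega}+O_p(\varepsilon^2),$$
which proves the claim about $\tilde\psi$ in Section 3.3.

At degenerate laws, we measure error by $\mathcal E_t=Q_n[w+u^2]$.

**Lemma A.3.** *Let $P^*$ be degenerate. Then $\Omega_t\ge\bar\Omega-C\mathcal E_t^{1/2}$ and*
$$|\psi_t-\bar\psi|\le C(\mathcal E_t+\hat\varepsilon^2). \tag{A.4}$$
*Where the path is tame,*
$$|y|\le C(r+|\psi_t-\psi^*|),\qquad J_t\le C(\mathcal E_t^{1/2}+\hat\varepsilon), \tag{A.5}$$
$$\bar S(t)\le C\big(Q_n[w^-]+\|u\|^2+|\psi_t-\psi^*|^2\big)-c\,Q_n[w]. \tag{A.6}$$

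*Proof.* Since $\lambda$ is bounded, $\lambda(\pi)=\lambda(\pi^*)+\lambda'(\pi^*)u+O(u^2)$ on all of $(0,1)$. This gives the bound on $\Omega_t$. Next,
$$\Omega_t(\psi_t-\bar\psi)=Q_n[\lambda(\pi)(\tau-\tau^*)]+Q_n[\{\lambda(\pi)-\lambda(\pi^*)\}(\tau^*-\bar\psi)].$$
By (3.1), the right side is $O(Q_n[w]+\|u\|^2+\hat\varepsilon\|u\|)$. This proves (A.4) when $\mathcal E_t$ is small, and (A.4) is trivial otherwise.

Subtracting $\lambda'(\pi^*)(\tau^*-\psi^*)=0$ from $y$ gives the first bound in (A.5). The second follows from it, (A.4), and $p_a(1-p_a)\le|\Delta_a|$.

Finally, the integrand in (A.1) is at most
$$-\lambda(\pi^*)(w-2w^-)+C|u|(w+|u|+|\psi_t-\psi^*|).$$
Since $w\le2$, we have $C|u|w\le\frac12\lambda(\pi^*)w+C'u^2$, and (A.6) follows. ∎

We will use the following consequence twice. Let $\varepsilon=n^{-\alpha}$, and suppose that $\hat\varepsilon\le C\varepsilon$ and $T\le C\log n$. If the path is tame with $\mathcal E_t\le\varepsilon\log n$ on $[0,T]$, then whp
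$$\sup_{[0,T]}|W|\le\sqrt{\varepsilon/n}\,\log^2n=o(n^{-1/2}). \tag{A.7}$$

## Appendix B. Proof of Theorem 3.3

*Part (a).* There is a constant $t_0>0$ such that the path exists and $\pi_t\in[\eta/2,1-\eta/2]$ for $|t|\le t_0$. On this interval, $J_t^2\asymp V_t$ and
$$\|\dot U\|+\|y\|+\|\dot y\|\le C\sqrt{V_t}.$$
The first term of (2.1) and the factor $\pi(1-\pi)$ have bounded logarithmic derivatives along the path. Hence $|\dot V_t|\le CV_t$. Since $\nu$ is Lipschitz, $V_0=v+O_p(\varepsilon)=v(1+o_p(1))$. Therefore whp, for $|t|\le t_0$,
$$V_t\asymp v,\qquad \dot\psi_t\asymp v,\qquad\|r_t\|\le\hat\varepsilon+C|t|\sqrt v. \tag{B.1}$$

Fix $K$ and let $T=K\varepsilon/v\to0$. By Lemma A.2, uniformly for $|t|\le T$,
$$R_t=O_p(\varepsilon^2/v^j),\qquad W(t)-W^*=O_p(\varepsilon/\sqrt{nv}). \tag{B.2}$$
For constant $\lambda$, the first bound uses $u_t=u_0$. Both quantities are $o_p(\varepsilon)$, so
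$$S(t)=\bar\Omega(\bar\psi-\psi_0)+W^*-\bar\Omega(\psi_t-\psi_0)+o_p(\varepsilon). \tag{B.3}$$
The first two terms are $O_p(\varepsilon)$ and do not depend on $K$. By (B.1), we have $S(T)<0<S(-T)$ with limiting probability arbitrarily close to one when $K$ is large. Thus $\hat t$ is whp a zero of $S$, and $\hat t=O_p(\varepsilon/v)$. The claim follows from (A.3), (B.2) and $n^{-1/2}\le\varepsilon$.

*Part (b).* Fix $\pi^\circ\in(0,1)$, with $\lambda'(\pi^\circ)\ne0$ if $\lambda$ is nonconstant. With all coefficients evaluated at $\pi^\circ$, define
$$\theta(\xi)=\pi^\circ(1-\pi^\circ)\lambda'\cdot(\xi_1-\xi_0),\qquad \Phi(\xi)=\sum_a\chi_aH_a\xi_a(1-\xi_a)-\tfrac12\lambda''\theta(\xi)(\xi_1-\xi_0).$$
The polynomial $\Phi$ has a nonzero linear part, because $\chi_1-\chi_0=H_1+H_0>0$. Fix distinct $\xi_0,\xi_1\in(0,1)$ with $\Phi(\xi)\ne0$.

Let $\pi^*\equiv\pi^\circ$, and let $E$ be a covariate set of probability $\kappa$. Put $q_a^*=\xi_a$ on $E$ and $q_a^*=\kappa$ off $E$. Then $v$, $\sigma^2$ and $P^*(Y=1)$ have order $\kappa$. Let $U_0=U^*$, except that $q_{1,0}=\kappa-\varepsilon$ off $E$ and, for constant $\lambda$ only, $\pi_0=\pi^\circ+\varepsilon/\sqrt\kappa$ on $E$. The constants below do not depend on $\kappa$.

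We have $Q_n(E)/\kappa\to1$ in probability, $\bar\psi-\psi_0=\varepsilon Q_n(E^c)$, and $W^*=o_p(\varepsilon)$. By (B.1) and (B.3), whp $\hat t\asymp\varepsilon/\kappa\to0$, and $|\psi_t|\le C\kappa$ on $[0,\hat t]$.

Off $E$, we have $q_{a,t}\le2\kappa$ on this interval. Hence $|\dot U|\le C\kappa$ and $r_{\hat t}\le C\varepsilon$ there, so $E^c$ contributes at most $C\varepsilon^2$ to $|R_{\hat t}|$.

On $E$, we have $\Delta_a=\hat t\{H_a\xi_a(1-\xi_a)+o(1)\}$. If $\lambda$ is nonconstant, then $u=\hat t\{\theta+O(\kappa)+o(1)\}$, and the integrand of (A.2) is
$$\hat t^2\{\theta\Phi+O(\kappa)+o(1)\}.$$
If $\lambda$ is constant, the integrand is $(\varepsilon/\sqrt\kappa)\,\hat t\{\Phi+o(1)\}$. For small $\kappa_0$, both cases give $|R_{\hat t}|\ge c\varepsilon^2/\kappa^j$ whp. The other terms in (A.3) are of smaller order by (B.2), since $\sqrt n\,\varepsilon\to\infty$. ∎

## Appendix C. Lower Bounds at Degenerate Laws

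The three cases below describe three ways to amplify the remainder. In (I), a propensity error grows by itself. In (II), a growing outcome error multiplies an existing propensity error. In (III), a growing outcome error creates a propensity error.

**Proposition C.1.** *Let $\lambda$ be any weight, let $P^*$ be degenerate, and define $b$ by (3.2). Let $\beta>0$ and $0\le\gamma\le\beta$. Suppose that, for some arm $a$, one of the following sets has positive probability for every $\zeta>0$:*

- *(I) $\{x\notin\mathcal N:\Gamma=\gamma\}$, where $\gamma=\beta$;*
- *(II) $\{x\notin\mathcal N:\Gamma=\gamma,\ p_a^*=0,\ |H_a(\pi^*)-\beta|\le\zeta\}$, where $\gamma<\beta$;*
- *(III) $\{x\in\mathcal N:\chi_a(\pi^*)\ne0,\ p_a^*=0,\ |H_a(\pi^*)-\beta|\le\zeta\}$, where $\gamma=\beta$.*

*If $0<\alpha\{2-(\gamma+\beta)/(2\beta+b)\}<1/2$, then there are deterministic initial estimators of rate $\alpha$ for which $\sqrt n(\hat\psi-\psi^*)$ tends in probability to $+\infty$ or to $-\infty$.*

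*Proof. Step 1: construction.* Let $\varepsilon=n^{-\alpha}$ and $\Lambda=\log(1/\varepsilon)$, and note that $\alpha<1/2$. In case (I), let $\ell=1/(2\beta+b)$. In the other cases, choose a positive $\ell<1/(2\beta+b)$ with $\alpha\{2-(\gamma+\beta)\ell\}<1/2$.

For a small $\zeta$ specified below, choose disjoint sets $E$ and $F$ of positive probability as follows; this is possible because $P_X^*$ has no atoms. On $F$, some fixed arm $a'$ has $p_{a'}^*=1$ and $H_{a'}(\pi^*)\in[b,b+\zeta]$. The set $E$ lies in the set from the hypothesis. In case (III), shrink $E$ so that $\lambda'(\pi^*)$ and $\chi_a(\pi^*)$ have constant signs and stay away from zero on it. In case (II), this holds for $\chi_a(\pi^*)=\pm H_a(\pi^*)$ automatically.

In case (I), let $E_n=E$ and $m=P_X^*(E)$. Otherwise choose $E_n\subset E$ of probability $m=\varepsilon^{2(\beta+b)\ell}$, so that $nm\to\infty$. Put $\omega=\varepsilon/\sqrt m$, and define the initial errors by
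$$\Delta_{a',0}=-\varepsilon\ \text{ on }F,\qquad u_0=\omega\ \text{ on }E_n\text{ in (I), (II)},\qquad \Delta_{a,0}=\omega\ \text{ on }E_n\text{ in (II), (III)}.$$
All other propensity errors are zero. All other outcome errors have size $n^{-B}$, for a large constant $B$. These estimators have rate $\alpha$. We work on the event, which holds whp, that $Q_n(F)\asymp1$, $Q_n(E_n)\asymp m$ and $\hat\varepsilon\le C\varepsilon$.

Define
$$M(t)=\varepsilon e^{-bt},\qquad N(t)=\begin{cases}m\omega^2e^{2\beta t}&\text{in (I)},\\ m\omega e^{\beta t}&\text{in (II), (III)}.\end{cases}$$
At $t=\ell\Lambda$, both functions equal $\varepsilon^{1+b\ell}$, and $\omega e^{\beta t}$ is of the order of a positive power of $\varepsilon$. Set $T_\pm=(\ell\pm\delta)\Lambda$. Choose $\delta\in(0,\ell)$, and then $\zeta$, so small that for some $\varsigma\in(0,1/2)$,
$$\omega e^{(\beta+\zeta)T_+}\le C\varepsilon^{2\varsigma},\qquad N(T_+)e^{\zeta T_+}\le\varepsilon, \tag{C.1}$$
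$$2\zeta(\ell+\delta)<\delta\min\{b,\beta\},\qquad \alpha\{2-(\gamma+\beta-2\zeta)(\ell-\delta)\}<\tfrac12 . \tag{C.2}$$
In case (II), also require $\zeta<\beta-\gamma$.

*Step 2: linearization up to time $T_+$.* Let $T'$ be the smaller of $T_+$ and the first time at which $\max_ir_t(X_i)=\varepsilon^\varsigma$ or $\mathcal E_t=\varepsilon\log n$. On $[0,T']$ the path is tame, and (A.4) gives $|\psi_t-\psi^*|\le C\varepsilon\log n$. By (2.2), for each arm $i$,
$$\frac d{dt}\log|\Delta_i|=(1-2p_i^*)H_i(\pi^*)+O(\varepsilon^\varsigma),$$
while
$$\dot u=\{\Gamma+O(\varepsilon^\varsigma)\}u\ \text{ off }\mathcal N,\qquad \dot u=\pi(1-\pi)\lambda'(\pi)(\Delta_1+\Delta_0-\psi_t)\ \text{ on }\mathcal N .$$
Since $T_+\varepsilon^\varsigma\to0$, the $O(\varepsilon^\varsigma)$ terms change the solutions only by factors $1+o(1)$. For large $B$, the errors that start at $n^{-B}$ stay below $n^{-2}$. The remaining errors behave as follows.

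- Off $E_n$, we have $r_t\le C\varepsilon\log^2n$. On $F$, we have $\Delta_{a',t}\sim-\varepsilon\exp(-H_{a'}(\pi^*)t)$.
- On $E_n$, we have $u_t\sim\omega e^{\gamma t}$ in (I) and (II), and $\Delta_{a,t}\sim\omega\exp(H_a(\pi^*)t)$ in (II) and (III).
- On $E_n$ in (III), we have $\Delta_{a,t}\ge\omega\gg\varepsilon\log n$. Integrating $\dot u$ shows that $u_t$ has the sign of $\lambda'(\pi^*)$, that $|u_t|\le C\Delta_{a,t}$, and that $|u_t|\asymp\Delta_{a,t}$ for $t\ge1$.

By (C.1), these estimates give $\max_ir_t(X_i)=o(\varepsilon^\varsigma)$ and $\mathcal E_t\le C\varepsilon$. Hence $T'=T_+$, and (A.7) holds on $[0,T_+]$.

*Step 3: location of the zero.* On $E_n$, the integrand of (A.1) is asymptotic to $-\gamma u^2/\{\pi^*(1-\pi^*)\}$ in case (I), and to $-\lambda(\pi^*)\Delta_a$ in the other cases. Off $E_n$, it equals $\mathbf 1_F\lambda(\pi)|\Delta_{a'}|+O(\varepsilon^2\log^4n)$, by (A.5). Thus
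$$\bar S(t)=\tilde M(t)-\tilde N(t)+O(\varepsilon^2\log^4n),$$
where $\tilde M/M$ and $\tilde N/N$ lie between $ce^{-\zeta T_+}$ and $Ce^{\zeta T_+}$.

The ratio $M/N$ is at least $\varepsilon^{-b\delta}$ on $[0,T_-]$ and at most $\varepsilon^{b\delta}$ at $T_+$. Using $b\ell<1$ and the first condition in (C.2), we obtain
$$\inf_{[0,T_-]}\bar S\ge c\,\varepsilon^{1+b\ell},\qquad \bar S(T_+)\le-c\,\varepsilon^{1+b\ell}.$$
Since $1+b\ell\le2-(\gamma+\beta)\ell$, we have $\varepsilon^{1+b\ell}\gg n^{-1/2}$. By (A.7), whp $\hat t$ is a zero of $S$ in $(T_-,T_+)$.

*Step 4: the bias.* For $t\in[T_-,T_+]$, consider the integrand of (A.2) on $E_n$. In case (I), it is asymptotic to $-\gamma u^2/\{2\pi^*(1-\pi^*)\}$. In the other cases it is asymptotic to $\chi_a(\pi^*)u\Delta_a$, because $u=o(\Delta_a)$ in (II) and $\tau^*-\psi_t=o(1)$ in (III). In every case it has a constant, deterministic sign. The complement of $E_n$ contributes $O(\varepsilon^2\log^4n)$. Therefore
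$$|R_t|\ge c\,m\omega^2e^{(\gamma+\beta-2\zeta)T_-}=c\,\varepsilon^{2-(\gamma+\beta-2\zeta)(\ell-\delta)}\gg n^{-1/2},$$
by (C.2). The conclusion follows from (A.3) and (A.7). ∎

## Appendix D. Proof of Theorem 3.4

Replacing $Y$ by $1-Y$ changes the signs of $\psi$, $S$ and $t$. It therefore suffices to prove the upper bound on the event $S(0)\ge0$, and to prove both bounds with $G_+$ in place of $G$.

### D.1. Upper Bound

Let the initial estimators have rate $\alpha\in(1/(4-2G_+),1/2)$. After decreasing $\alpha$ slightly, we may assume that $\hat\varepsilon\le\varepsilon:=n^{-\alpha}$ whp, and we work on this event. Put
$$b'=b-\delta,\qquad g'=g+\delta,\qquad h'=h+\delta,$$
and define $G'$ from these numbers by (3.3). Choose $\delta\in(0,b)$ so small that $\alpha(2-G')>1/2$. Set
$$T=\frac{\log(1/\varepsilon)}{2g'+b'},\qquad \vartheta=\varepsilon^{2-G'}+\sqrt{\varepsilon/n}.$$
Write $x\preceq x'$ if $x\le C(\log n)^Cx'$. Since $\vartheta\le Cn^{-1/2-c}$, Lemma A.1 shows that it suffices to prove $|\hat\psi-\bar\psi|\preceq\vartheta$ whp. Note that for $0\le t\le T$,
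$$\varepsilon^2e^{2g't}\le\varepsilon^2e^{2g'T}=\varepsilon e^{-b'T}\le\min\{\varepsilon e^{-b't},\vartheta\}. \tag{D.1}$$

Let $T_1$ be the smaller of $T$ and the first time at which $\mathcal E_t=\varepsilon\log n$. On $[0,T_1]$, we have (A.7) and $|\psi_t-\psi^*|\le C\varepsilon\log n$.

*Step 1: growth of the errors.* Let $\tilde r=r_0+\varepsilon\log n$. We claim that for $t\le T_1$,
$$|u_t|\le C\tilde re^{g't},\qquad w_t\le C\tilde re^{h't},\qquad w_t^-\le2r_0e^{-b't}+C\tilde r^2e^{2g't}. \tag{D.2}$$
Let $c_1\le1/2$ be a small constant. The bounds are trivial at points where $\tilde re^{g't}>c_1$, so consider a point where $\tilde re^{g't}\le c_1$.

Choose $c_2\in(0,\eta)$ so that $|u|\le c_2$ has two consequences. First, $|H_a(\pi)-H_a(\pi^*)|\le\delta$. Second, off $\mathcal N$, we have $\pi(1-\pi)\lambda'(\pi)=-\tilde ku$ for some $\tilde k\ge0$ with $|\tilde k-k(\pi^*)|\le\delta/4$.

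Consider times $t'\le t$ before $|u|$ reaches $c_2$. The odds $|\Delta_a|/(1-|\Delta_a|)$ have logarithmic derivative $(1-2p_a^*)H_a(\pi)$. Hence
$$w_{t'}^+\le2r_0e^{h't'},\qquad w^-_{t'}\le2r_0e^{-b't'}.$$
On $\mathcal N$, the first bound holds with $g'$ in place of $h'$, by the definition of $\Gamma$. So $|\dot u|\le C\tilde re^{g't'}$ there. Off $\mathcal N$, we have $\dot u=\tilde k(\psi_{t'}-\tau_{t'})u$. Since $\tau_{t'}\ge\tau_0\ge\tau^*-r_0$,
$$\tilde k(\psi_{t'}-\tau_{t'})\le\Gamma+\delta/2+Cc_1\le g'$$
for small $c_1$. In both cases $|u_{t'}|\le C\tilde re^{g't'}\le Cc_1$, with $C$ independent of $c_1$. If $Cc_1<c_2$, then $|u|$ does not reach $c_2$ by time $t$. This proves (D.2). Together with (D.1), it gives
$$\|u_t\|\preceq\varepsilon e^{g't},\qquad\|w_t\|\preceq\varepsilon e^{h't},\qquad Q_n[w_t^-]\preceq\varepsilon e^{-b't}. \tag{D.3}$$

*Step 2: the sign of the score.* For $0\le t\le\min\{\hat t,T_1\}$, we have $S(t)\ge0$. By (A.6),
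$$\mathcal E_t\le C\Big(Q_n[w_t^-]+\|u_t\|^2+\varepsilon^2\log^2n+\sup_{[0,T_1]}|W|\Big).$$
The first term is nonincreasing in $t$, so it is at most $\varepsilon$. The other terms are $o(\varepsilon)$. Using also (D.1), (D.3) and (A.7), we obtain
$$\mathcal E_t\le C\varepsilon,\qquad \mathcal E_t\preceq\varepsilon e^{-b't}+\sqrt{\varepsilon/n}. \tag{D.4}$$

*Step 3: the case $\hat t\le T_1$.* We combine Lemma A.2 with (D.3), (D.4) and $\|w\|^2\le2\mathcal E$. Since $\|u\|^2\preceq\vartheta$, this gives
$$|R_{\hat t}|\preceq\vartheta+\max_{0\le t\le T}\varepsilon e^{g't}\min\big\{\varepsilon e^{h't},(\varepsilon e^{-b't})^{1/2}\big\}.$$
The logarithm of the maximized function is piecewise linear. It increases up to its only break point, $\log(1/\varepsilon)/(2h'+b')\le T$. The maximum is therefore attained there or at $T$, where the values are
$$\varepsilon^{2-(g'+h')/(2h'+b')}\qquad\text{and}\qquad\varepsilon^{2-2g'/(2g'+b')}.$$
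Both are at most $\vartheta$. Lemma A.1 and (A.7) now give $|\hat\psi-\bar\psi|\preceq\vartheta$.

*Step 4: the case $\hat t>T_1$.* The first bound in (D.4) forces $T_1=T$. The second gives $\mathcal E_T\le\vartheta_1:=\vartheta\log^Cn$. We argue conditionally on $\mathcal G$, on the $\mathcal G$-measurable event $\{\mathcal E_T\le\vartheta_1\}$. By (A.4), $|\psi_T-\bar\psi|\le C\vartheta_1$. Since $\psi_t$ increases, $\hat t>T$ implies $\hat\psi\ge\bar\psi-C\vartheta_1$.

For the reverse bound, we use the increase of the likelihood and the classical affinity bound for likelihood ratios (see [12]). Let $L^*$ be the average conditional log-likelihood under $P^*$. All logits at time $T$ are $O(\log n)$, because this is true initially and the speeds are bounded. The conditional Kullback–Leibler divergence at each point is therefore at most $C(w_T+u_T^2)\log n$, so
$$\mathbb E[L^*-L(T)\mid\mathcal G]\le C\vartheta_1\log n .$$
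Also $\mathbb E[e^{n(L(T)-L^*)}\mid\mathcal G]\le1$, so the negative part of $L^*-L(T)$ has conditional mean at most $1/n\le\vartheta_1$. By Markov's inequality, whp
$$L(T)\ge L^*-\vartheta_1\log^2n. \tag{D.5}$$

Suppose that $\psi_t$ reaches $\bar\psi+\vartheta_1\log^3n$, since otherwise there is nothing to prove. The time $t_1>T$ at which it does so is $\mathcal G$-measurable, and (A.4) gives $\mathcal E_{t_1}\ge c\vartheta_1\log^3n$.

At each point, the squared Hellinger distance between the fitted and true laws of $(A,Y)$ is at least $c(w+u^2)$. Indeed, the marginal of $A$ gives the lower bound $cu^2$, and when $|u|\le\eta$ the cells of true probability zero give the lower bound $cw$. Hence
$$\mathbb E[e^{n(L(t_1)-L^*)/2}\mid\mathcal G]\le e^{-cn\mathcal E_{t_1}},$$
and so
$$\mathbb P\big(L(t_1)\ge L^*-\vartheta_1\log^2n\mid\mathcal G\big)\le\exp\big(\tfrac12n\vartheta_1\log^2n-cn\vartheta_1\log^3n\big)\to0 .$$
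With (D.5), this shows that $L(t_1)<L(T)$ whp. As $L$ increases up to time $\hat t$, we must have $\hat t<t_1$. Thus $\hat\psi\le\bar\psi+\vartheta_1\log^3n$, which completes the upper bound.

### D.2. Equality

If $\lambda$ is constant, then $\mathcal N$ is empty and $g=0$. Case (II) of Proposition C.1 applies with $(\gamma,\beta)=(0,h)$.

Let $\lambda$ be nonconstant. Then $g>0$, because the set $\{\tau^*<\psi^*\}$ has positive probability and lies outside $\mathcal N$. Off $\mathcal N$, the function $\Gamma$ takes at most three values. Hence case (I) or case (III) applies with $\gamma=\beta=g$, which accounts for the first term in (3.3).

The second term in (3.3) is larger only if $h>g$ and $b>2g$. In that case $\mathcal N$ is null. Otherwise we would have $\psi^*=0$, both values $\tau^*=\pm1$ would occur with positive probability, and
$$g\ge k(\pi_c)\ge\lambda(\pi_c)\ge\tfrac12\min_aH_a(\pi_c)\ge b/2 .$$
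Thus $\pi^*=\pi_c$ almost surely, and $\Gamma=g$ on the set where $\tau^*$ takes its essential minimum. If that minimum is $-1$, both arms have $p_a^*=0$ on this set. If it is $0$, the set contains every point at which some $p_a^*$ vanishes. Either way, case (II) applies with $(\gamma,\beta)=(g,h)$.

Finally, for the ATO we have $\chi_1=\pi$ and $\chi_0=-(1-\pi)$, so the condition for equality always holds. ∎

## Appendix E. Proof of Theorem 3.5

Suppose that $\lambda'$ has no zero. Every admissible law then has $v>0$, and Theorem 3.3(a) gives $\alpha(\lambda,P^*)\le1/4$. Theorem 3.3(b), with $\kappa=\kappa_0$ and $\varepsilon=n^{-\alpha}$, gives the required example for each $\alpha<1/4$.

Suppose that $\lambda$ is constant. At degenerate laws, $g=0$ and $G<1/2$, so Theorems 3.3(a) and 3.4 give $\alpha(\lambda,P^*)\le1/3$ at every admissible law. Conversely, let $\pi^*\equiv\pi^\circ\le1/2$, and let $\tau^*=\pm1$ on two strata of equal probability. Case (II) of Proposition C.1 applies with $\gamma=0$ and $\beta/b=(1-\pi^\circ)/\pi^\circ$. It gives an example for every
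$$\alpha<\frac{2-\pi^\circ}{6-2\pi^\circ},$$
and this bound tends to $1/3$ as $\pi^\circ\to0$.

Finally, suppose that $\lambda$ is nonconstant and $\lambda'(\pi_c)=0$. The analytic function $\chi_1=-\pi H_1'$ is not identically zero, since otherwise $\lambda$ would be a multiple of $\pi$. So there are arbitrarily small $\pi^\circ$ with $\lambda'(\pi^\circ)\chi_1(\pi^\circ)\ne0$. Consider three strata of equal probability.

| Stratum | $\pi^*$ | Outcome |
|---|---|---|
| 1 | $\pi_c$ | $Y=A$ |
| 2 | $\pi_c$ | $Y=1-A$ |
| 3 | $\pi^\circ$ | $Y=0$ |

This law has $\psi^*=0$ and $\sigma^2>0$, and it satisfies (3.1). On the third stratum, $p_1^*=0$ and $p_0^*=1$. Case (III) applies with $a=1$, $\beta=H_1(\pi^\circ)$ and $b\le H_0(\pi^\circ)$. Hence
$$\frac{2\beta}{2\beta+b}\ge\frac{2(1-\pi^\circ)}{2-\pi^\circ},$$
and Proposition C.1 gives an example for every $\alpha<(2-\pi^\circ)/4$. Letting $\pi^\circ\to0$ completes the proof. ∎

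## Appendix F. Proof of Proposition 3.7

By Theorem 3.3(a), we may assume that $P^*$ is degenerate. By symmetry, it suffices to consider the event $S(0)\ge0$. Write $\kappa=\kappa_n$, and work on the event $\hat\varepsilon\le K\kappa$, whose probability is close to one for large $K$.

Fix a constant $T$. By (A.4) and (A.5), $\|\dot U_t\|\le C(\|r_t\|+\hat\varepsilon)$. Gronwall's inequality then shows that $\|r_t\|$, $|\psi_t-\psi^*|$ and $\|\sup_{t\le T}|u_t|\|$ are $O(\kappa)$ on $[0,T]$. By Lemmas A.2 and A.3, both $R_t$ and $W(t)$ are $o_p(n^{-1/2})$ uniformly on this interval. In view of (A.3), it remains to choose $T$ so that $S(T)<0$ whp.

All but a vanishing fraction of the sample points satisfy $|u_t|\le\eta$ throughout $[0,T]$. Whp, a fraction bounded below also have an arm with $p_a^*=0$. At these points, the odds of $p_a$ start at a value of at least $\kappa$ and grow at a rate bounded below. So $Q_n[w_T]\ge c\kappa e^{cT}$ for large $n$, with $c$ independent of $T$. Meanwhile $Q_n[w_T^-]\le K\kappa$. By (A.6),
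$$\bar S(T)\le CK\kappa+o(\kappa)-c\kappa e^{cT},$$
with $C$ independent of $T$. For a large constant $T$, this is at most $-\kappa\le-n^{-1/2}$. Hence $S(T)<0$ whp. ∎
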